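# Optimal Regret in Repeated Multi-Objective Stackelberg Games with Payoff Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a leader who pays a follower in $D$ objectives to change the follower's best response, without knowing the follower's linear utility. Srisawad, Branke and Tran-Thanh proved that their longEU policies converge to the optimal manipulation when best responses are known, but gave no rate. We determine the minimax regret of this problem. With arbitrary non-negative payments it is $\Theta(D\log\log(T/D))$ for all $D\ge2$ and $T\ge4D$. The upper bound does not depend on the number of actions. It is attained by a deterministic policy that knows neither the best responses nor the horizon. The lower bound holds even for randomised policies that know both. When payments are capped by the leader's payoff, a term linear in the number of action pairs becomes unavoidable, and a doubly logarithmic rate remains possible for weights bounded away from zero. Finally, the probabilistic version of longEU converges geometrically in every dimension for almost every follower, yet has linear worst-case regret as soon as $D\ge3$.

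## 1 Introduction

In a Stackelberg game the leader moves first and the follower best-responds. When payoffs have several objectives, the players may value those objectives differently, and the leader can profit from the difference. A platform may, for instance, persuade a courier to take an unpopular route by offering cash, fuel or time off. The cheapest successful offer uses whatever the courier values most relative to its cost to the platform.

Srisawad, Branke and Tran-Thanh [14] formulated the repeated version of this problem, in which the follower's preferences must be inferred from accepted and refused offers. They proposed the long-term expected utility (longEU) policy and proved two convergence theorems. Their Theorem 4 treats the probabilistic feasible region (PFR) version for $D=2$. Their Theorem 5 treats the random-weight version for general $D$. Both are asymptotic, and both assume uncapped payments, known best responses, positive weights and a game in which manipulation is beneficial. Sublinear regret is suggested there only by experiments.

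A regret bound has to deal with three unknowns together: the pair of actions to aim for, the best response that the offer must beat, and the objective in which to pay. Moreover, a refused offer can cost a constant however close it was to being accepted. Convergence of the offers therefore does not control regret.

This paper replaces asymptotic convergence by an optimal finite-time guarantee. We introduce the Optimistic Price Search (OPS) policy. For every game and every follower weight, its accepted manipulations converge to the set of optimal ones and its regret is $O(D\log\log(T/D))$ (Theorem 3). We prove a matching lower bound (Theorem 4) and then treat capped payments (Theorems 5 and 8). For longEU with PFR, we extend convergence to every dimension, at a geometric rate, for almost every weight (Theorem 6). An explicit game shows that "almost every" cannot be removed, and that the policies of [14] have linear worst-case regret for $D\ge3$ (Theorem 7).

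## 2 Problem Formulation: Manipulation with Vector Payments

We use the model of [14]. The action sets $\mathcal A^L,\mathcal A^F$ are finite, and $M=|\mathcal A^L||\mathcal A^F|$. There are $D\ge2$ objectives, with payoffs normalised to $X^L(l,f),X^F(l,f)\in[0,1]^D$. Utilities are linear, with weights $w^L,w^F$ in the probability simplex $\mathcal W$. The leader knows both payoff matrices and $w^L$, but not $w^F$. As in the theorems of [14], all entries of $w^L$ are positive. Entries of $w^F$ may vanish.

Write $u(l,f)=w^L\cdot X^L(l,f)$. The best response $BR(l)$ maximises $w^F\cdot X^F(l,\cdot)$, with ties broken by lowest index.

In each round the leader offers a *manipulation* $(l,f,c)$. Its cost $c\in\mathbb R^D$ obeys one of two constraints:

- **(C1)** $c\ge0$;
- **(C2)** $0\le c\le X^L(l,f)$.

The follower accepts and plays $f$ exactly when
$$w^F\cdot(X^F(l,f)+c)\ \ge\ w^F\cdot X^F(l,BR(l)).\tag{IC}$$
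The leader then receives the *utility of the offer*, $u(l,f)-w^L\cdot c$. Otherwise the follower plays $BR(l)\neq f$, nothing is paid, and the leader receives $u(l,BR(l))$. The leader observes the action played.

The optimal manipulation problem (OMP) is to maximise the utility of the offer subject to (IC) and the cost constraint. Its value is $V^*\in[0,1]$. The game is *beneficial* if the optimal cost is non-zero.

## 3 Solution Concept

Let $U_t$ be the utility the leader receives in round $t$. The cumulative regret is
$$\mathrm{CR}(T)=\sum_{t=1}^T(V^*-U_t).$$
Every term is non-negative, and a refused offer contributes at most $1$.

**Definition 1.** To offer *price* $s\ge0$ in *currency* $d$ is to offer the cost $(s/w^L_d)\mathbf e_d$, where $\mathbf e_d$ is the $d$th unit vector. Such an offer has utility $u(l,f)-s$.

It is convenient to express the follower's preferences as exchange rates. Put
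$$y^*_d=\frac{w^F_d/w^L_d}{\max_{d'}w^F_{d'}/w^L_{d'}},\qquad \mathcal Y=\{y\in[0,1]^D:\max_dy_d=1\},$$
so that $y^*\in\mathcal Y$. Let $\langle y,x\rangle=\sum_dw^L_dy_dx_d$, with norm $\|\cdot\|$. Vectors in $[-1,1]^D$ have norm at most $1$. For $y\in\mathcal Y$ define
$$P_{l,f}(y)=\max_{r\in\mathcal A^F}\langle y,X^F(l,r)-X^F(l,f)\rangle\in[0,1].$$
The next lemma makes Lemma 1 of [14] quantitative.

**Lemma 1.** *Under (C1), price $s$ in currency $d$ is accepted for $(l,f)$ if and only if $sy^*_d\ge P_{l,f}(y^*)$. Every accepted offer for $(l,f)$ has utility at most $u(l,f)-P_{l,f}(y^*)$, and*
$$V^*=\max_{l,f}\,[u(l,f)-P_{l,f}(y^*)].$$

## 4 Related Work

Apart from [14], we know of no guarantees for this model. Two neighbouring areas are relevant, and we discuss them before listing the tools we borrow.

**Pricing with binary feedback.** Kleinberg and Leighton [11] showed that pricing for a buyer with one fixed value has regret $\Theta(\log\log T)$. Their idea of approaching a threshold from the safe side, with repeatedly squared precision, underlies our policies. For contextual pricing in dimension $d$, Liu, Paes Leme and Schneider [12] obtain $O(d\log\log T+d\log d)$. The contextual lower bounds in [12, 6] use the contexts to force $d$ separate one-dimensional problems on the learner. That argument is not available here, because our leader chooses what to ask. Cosson et al. [7] recently settled contextual search under the symmetric loss, which has no fixed penalty for a refusal.

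The closest model is the online product design of Emamjomeh-Zadeh, Paes Leme, Schneider and Sivan [9], where a seller chooses both a product and its price. In all these pricing models the buyer's value for money and outside option are known. In ours, both depend on the unknown weight.

**Repeated principal–agent problems.** Scheid et al. [13] study scalar incentives with noisy rewards for the principal. With $K$ actions, they spend $K\lceil\log_2T\rceil$ rounds learning the incentives by binary search. Feng et al. [10] apply optimism to contextual linear contracts. They prove polynomial lower bounds using actions that can be incentivised for only a few parameter values. Our Theorem 8 rests on a similar obstruction.

**Borrowed tools.** Keeping a separate regression at each level of precision follows Auer [2]. The determinant–trace argument is standard in linear bandits [1], and identity (4) below is standard for online ridge regression [3]. Our lower bound uses Shannon's distortion bound [8]. The analysis of longEU combines a telescoping of improvements, as in [5], with the shrinking argument of the centre-of-gravity method [4].

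## 5 Manipulation Policy

Sections 5.1–5.3 concern (C1). The leader keeps a compact feasible region $\mathcal F\subseteq\mathcal Y$, initially $\mathcal Y$, and plays in episodes.

### 5.1 Levels of Precision and Prediction of the Price

Level $j=0,1,2,\dots$ has precision $\epsilon_j=2^{-2^j}$, so $\epsilon_{j+1}=\epsilon_j^2$. All levels start *closed*. An *open* level has a fixed currency $d_j$ and its own list of *records* $(x_i,s_i,\eta_i)$, initially empty. A record states that compensating the follower for the payoff difference $x_i$ takes a price between $s_i-\eta_i$ and $s_i$ in currency $d_j$.

Write $\tilde x=(\sqrt{w^L_d}\,x_d)_d$, so that $\langle y,x\rangle=\tilde y\cdot\tilde x$. The records of level $j$ define
$$A_j=DI+\sum_i\frac{\tilde x_i\tilde x_i^\top}{\eta_i^2},\qquad L_j(\theta)=D\|\theta\|^2+\sum_i\frac{(\langle\theta,x_i\rangle-s_i)^2}{\eta_i^2}.$$
If $\hat\theta_j$ minimises $L_j$, the predicted price of $x$ and its uncertainty are
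$$\hat s_j(x)=\langle\hat\theta_j,x\rangle,\qquad \sigma_j(x)=(\tilde x^\top A_j^{-1}\tilde x)^{1/2}.$$

**Definition 2.** Level $j$ *covers* $x$ if it is open and $\sigma_j(x)\le\epsilon_j^2/\sqrt D$.

### 5.2 Optimistic Price Search (OPS) Policy

**Algorithm 1 (one episode of OPS).**

1. Choose $y\in\mathcal F$ and $(l,f)$ to maximise $u(l,f)-P_{l,f}(y)$. All offers in this episode are for $(l,f)$.
2. Offer cost $0$. If it is accepted, repeat it forever.
3. Otherwise $BR(l)$ has been observed. Set $x=X^F(l,BR(l))-X^F(l,f)$.
4. Let $j$ be the least level that does not cover $x$. Set $\bar s=P_{l,f}(y)+7\epsilon_j$.
5. If level $j$ is closed, run currency selection. Otherwise run price measurement.

We call $j$ the level of the episode. Step 1 amounts to $MD$ linear programs, because each set $\mathcal F\cap\{y_d=1\}$ is a polytope and each $P_{l,f}$ is a maximum of linear functions.

#### 5.2.1 Currency Selection

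The currencies compete to undercut the last accepted price.

1. Set $s=2\bar s$.
2. Make three passes, with $q=\frac12$, then $q=\epsilon_j$, then $q=\epsilon_j^2$. In each pass go through $d=1,\dots,D$. For each $d$, keep offering price $(1-q)s$ in currency $d$ until it is refused. After each acceptance set $s\leftarrow(1-q)s$ and $d_j\leftarrow d$.
3. Repeat the last accepted offer for $D/\epsilon_j$ rounds.
4. Open level $j$ and add the constraint $y_{d_j}\ge1-\epsilon_j^2$ to $\mathcal F$.

Step 3 keeps the leader from buying precision too early. It is the reason the horizon need not be known.

#### 5.2.2 Price Measurement

To *test* a number $s\ge0$, offer price $\min\{s,\bar s\}$ in currency $d_j$. The test succeeds if the offer is accepted. A test of $s<0$ fails without using a round.

1. Set $s=\hat s_j(x)$, $\sigma=\sigma_j(x)$ and $\eta=\epsilon_j\sigma$.
2. While the test of $s$ fails, set $s\leftarrow s+\sigma$.
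3. While the test of $s-\eta$ succeeds, set $s\leftarrow s-\eta$.
4. Store $(x,s,\eta)$ at level $j$. Add the constraint $(s-\eta)y_{d_j}\le\langle y,x\rangle\le sy_{d_j}$ to $\mathcal F$.

### 5.3 Regret Analysis of the OPS Policy

Each level needs few measurements, however many actions the game has.

**Lemma 2.** *(a) Every level holds fewer than $4D$ records. (b) If level $j$ covers $x\in[-1,1]^D$, then $|\langle y-y',x\rangle|\le6\epsilon_j^2$ for all $y,y'\in\mathcal F$.*

*Proof.* Write $\epsilon=\epsilon_j$.

(a) Each record multiplies $\det A_j$ by $1+\sigma^2/\eta^2=1+\epsilon^{-2}$. Its vector was not covered, so $\eta>\epsilon^3/\sqrt D$, and the record adds at most $D\epsilon^{-6}$ to the trace. After $4D$ records, the inequality $\det A_j\le(\operatorname{tr}A_j/D)^D$ would give $(1+\epsilon^{-2})^4\le1+4\epsilon^{-6}$. This is false.

(b) Put $\theta=y/y_{d_j}$ and $\theta'=y'/y'_{d_j}$. Both lie in $[0,\frac43]^D$, and $|\langle\theta-\theta',x_i\rangle|\le\eta_i$ for every record. Hence
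$$(\tilde\theta-\tilde\theta')^\top A_j(\tilde\theta-\tilde\theta')\le\tfrac{16}9D+4D<6D.$$
By Cauchy–Schwarz, $|\langle\theta-\theta',x\rangle|\le\sqrt{6D}\,\sigma_j(x)\le\sqrt6\,\epsilon^2$. Also $|\langle\theta-y,x\rangle|\le1/y_{d_j}-1\le\frac43\epsilon^2$, and likewise for $y'$. Finally, $\sqrt6+\frac83<6$. ∎

The next two theorems are our main result. In both, $\Lambda=\log_2\log_2(T/D)$.

**Theorem 3.** *Under (C1), for every game, every $w^F\in\mathcal W$ and every $T\ge4D$, OPS satisfies*
$$\mathrm{CR}(T)\le113\,D\,(\Lambda+2).$$
*At most $21D(\Lambda+2)$ of its first $T$ offers are refused. The distance from its accepted manipulations to the solution set of (OMP) tends to zero.*

**Theorem 4.** *For every $D\ge2$ and $T\ge4D$ there are payoff matrices with two follower actions, and a leader weight, with the following property under either cost constraint. For every randomised policy, even one that knows $T$ and all best responses, some positive $w^F$ makes the game beneficial and gives*
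$$\mathbb E\,\mathrm{CR}(T)\ge(D-1)\max\Big\{\frac1{600},\ \frac{\Lambda-28}8\Big\}.$$

Thus the minimax regret over all finite games under (C1) is $\Theta(D\log\log(T/D))$, with absolute constants.

### 5.4 Capped Payments

Under (C2) the leader cannot always secure acceptance by paying more. Suppose a number $\gamma>0$ with $w^F_d\ge\gamma$ for all $d$ is known. The following variant keeps a region $\mathcal G$, initially $\{w\in\mathcal W:w_d\ge\gamma\text{ for all }d\}$.

**Algorithm 2 (one episode of capped OPS).**

1. Among pairs not yet discarded, choose the (C2) offer $(l,f,c^0)$ of largest utility $\bar V$ that some $w\in\mathcal G$ would accept. Put $\kappa=X^L(l,f)-c^0$ and $c^\tau=c^0+\tau\kappa$ for $\tau\in[0,1]$.
2. Offer $c^0$. If it is accepted, repeat it forever. Otherwise set $g=X^F(l,BR(l))-X^F(l,f)$ and offer $c^1$. If this is refused too, discard $(l,f)$ and end the episode.
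3. Put $\tau_i=\min\{1,2\epsilon_i/\bar V\}$. Offer $c^{\tau_1},c^{\tau_2},\dots$ until some $c^{\tau_{j+1}}$ is refused. The episode has level $j$.
4. Repeat $c^{\tau_j}$ for $1/\epsilon_j$ rounds.
5. Start with the interval $(0,\tau_j]$. Split it into $1/\epsilon_j$ equal parts, and offer the interior division points in decreasing order, stopping at the first refusal. Keep the part containing the acceptance threshold. Repeat until the length is at most $\eta=\gamma^2\epsilon_j^4/(7D^2)$.
6. Let $\tau$ be the right endpoint. Add the constraint $0\le w\cdot(c^\tau-g)\le\eta$ to $\mathcal G$.

**Theorem 5.** *Under (C2), if $w^F_d\ge\gamma$ for all $d$, then for every $T\ge4$ capped OPS satisfies*
$$\mathrm{CR}(T)=O\big(M+D\log(1/\gamma)+D\log\log T\big),$$
*with an absolute constant.*

### 5.5 Convergence of the longEU Policy in Every Dimension

The infinite-horizon form of longEU analysed in [14] is called longEU$^+$. Let $b_0=0$, or let $b_0=\max_lu(l,BR(l))$ if the best responses are known. The utility of the current best manipulation is $b_t=\max\{b_0,U_1,\dots,U_t\}$. With PFR, round $t+1$ plays an offer maximising
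$$\big(u(l,f)-w^L\cdot c-b_t\big)\,p_t(l,f,c).\tag{1}$$
Here $p_t$ is the probability of acceptance for a weight drawn uniformly from those consistent with the leader's information. Ties are resolved by a fixed rule.

**Theorem 6.** *Run longEU$^+$ with PFR for any $D\ge2$, with or without known best responses.*

*(a) Under (C1), put $\lambda=\min_dw^L_d/(\mathrm eMD^2)$. If $w^F$ is uniform on $\mathcal W$, then $\mathbb E[V^*-b_t]\le(1-\lambda)^t$. Consequently, $V^*-b_t=o(\mathrm e^{-\lambda t/2})$ for almost every $w^F$.*

*(b) Under (C2), $b_t\to V^*$ for almost every $w^F$.*

Lemma 1 and Theorems 3–6 are proved in Appendix A.

## 6 Two Hard Games

We now give two games that mark the limits of Theorems 6 and 5. Their proofs are also in Appendix A.

### 6.1 Corner Game: Always Slightly Too Cheap

Let $D\ge3$. The leader has one action, which we omit from the notation. The follower has actions $0,1,\dots,D$. With $g=\frac1{D-1}\sum_{d\ge2}\mathbf e_d$, set
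$$X^F(0)=\tfrac12\mathbf 1,\qquad X^F(1)=\tfrac12\mathbf 1-g,\qquad X^F(d)=\tfrac12\mathbf 1-\tfrac14\mathbf e_1+\tfrac12\mathbf e_d\quad(d\ge2).$$
Let $X^L(1)=\mathbf 1$, and let all other leader payoffs be zero. Take $w^L=\mathbf 1/D$ and $w^F=(2,1,\dots,1)/(D+1)$. The leader knows that the best response is $0$, and starts from the corresponding feasible region
$$K=\{w\in\mathcal W:w_d\le w_1/2\text{ for all }d\ge2\}.$$

Besides longEU, [14] considers the one-round expected utility (EU) criterion. Besides PFR, it considers offering the minimal cost for a random feasible weight (RWMC) or for the centroid (MWMC). The last two assign acceptance probability $\frac12$ to that offer.

**Theorem 7.** *Under (C1) the corner game is beneficial and has positive weights. Under each of EU, longEU and longEU$^+$, combined with PFR, RWMC or MWMC, almost surely every offer is refused. Hence $b_t=0$ for all $t$, and $\mathrm{CR}(T)\ge5T/6$.*

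This does not contradict [14], since offered costs may converge to the optimal cost from below without ever being accepted.

### 6.2 4D Game: Only One Affordable Action

The leader has actions $1,\dots,m$, where $m\ge2$, and the follower has actions $0,1$. With $t_l=l/m$, set
$$X^F(l,0)=(t_l^2/2,\,0,\,\tfrac12,\,\tfrac12),\qquad X^F(l,1)=(0,\,t_l,\,0,\,0),$$
and let $X^L(l,0)=0$, $X^L(l,1)=\mathbf e_4$ and $w^L=\mathbf 1/4$.

**Theorem 8.** *In this game under (C2), for every randomised policy and every $T$ there is a $w^F$ with all entries at least $1/(8m^2)$ such that $\mathbb E\,\mathrm{CR}(T)\ge\min\{T,m-1\}/16$.*

Here $M=2m$ and $\log(1/\gamma)=O(\log M)$. So the term $M$ in Theorem 5 is necessary, and no sublinear bound under (C2) holds uniformly over games and weights.

## 7 Conclusion and Future Directions

We have determined the regret of learning to manipulate under (C1), up to an absolute constant, jointly in the number of objectives and the horizon. Ignorance of the best responses or of the horizon does not change its order. Capping the payments introduces a linear dependence on the number of action pairs. The longEU policy finds the optimum geometrically fast for almost every follower, but can be refused forever.

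Several questions remain. Theorem 4 uses a number of leader actions that grows with $T$, so small games may allow a better dependence on $D$. Theorem 5 needs a known lower bound on the weights, and we have not shown that its dependence on $\gamma$ is optimal. We have also neither optimised the constants nor evaluated OPS empirically.

## Appendix A: Mathematical Proofs

### A.1 Proof of Lemma 1

The linear forms $x\mapsto w^F\cdot x$ and $x\mapsto\langle y^*,x\rangle$ differ by a positive factor. So (IC) reads $\langle y^*,c\rangle\ge P_{l,f}(y^*)$, which gives the first claim. For $c\ge0$ we have $w^L\cdot c\ge\langle y^*,c\rangle$, which gives the second. Equality is attained by price $P_{l,f}(y^*)$ in a currency with $y_d^*=1$. ∎

### A.2 Proof of Theorem 3

We show by induction over episodes that $y^*\in\mathcal F$, and bound the regret along the way. Consider an episode that starts with $y^*\in\mathcal F$ and chooses $(y,l,f)$. By Lemma 1,
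$$V^*\le u(l,f)-P_{l,f}(y).\tag{2}$$
If cost $0$ is accepted, it is optimal by (2), and no further regret arises. Otherwise $P:=P_{l,f}(y^*)=\langle y^*,x\rangle$ is positive.

Let $j$ be the level of the episode and $\epsilon=\epsilon_j$. We claim that
$$P\le P_{l,f}(y)+6\epsilon=\bar s-\epsilon.\tag{3}$$
For $j=0$ this holds because $P\le1$. For $j\ge1$, level $j-1$ covers $x$. Lemma 2(b) then gives $P\le\langle y,x\rangle+6\epsilon\le P_{l,f}(y)+6\epsilon$.

All prices offered in the episode are at most $\bar s$. By (2), an accepted price $s$ therefore has regret at most $s-P_{l,f}(y)\le\min\{s,7\epsilon\}$.

**Currency selection.** Fix $d^*$ with $y^*_{d^*}=1$. The first pass offers $\bar s$ until its first acceptance. By (3), this comes at currency $d^*$ at the latest, so $d_j$ is defined. Every accepted price is at least $P>0$, so all loops end. There are exactly $3D$ refusals.

At the end of a pass with parameter $q$, currency $d^*$ has been refused at some price that is at least $(1-q)s$. Hence
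$$(1-q)s<P\le s\,y^*_{d_j}.$$
For the third pass this gives $y^*_{d_j}>1-\epsilon^2$, so $y^*$ satisfies the new constraint.

The accepted prices of the first pass are $\bar s,\bar s/2,\dots$, and their total regret is at most $2\bar s\le9$. The second pass starts with $s<2P$, so it has at most $(\ln2)/\epsilon\le1/\epsilon$ acceptances. The third starts with $s<P/(1-\epsilon)$, so it has at most $\epsilon^{-2}\ln\frac1{1-\epsilon}\le2/\epsilon$. Including the $D/\epsilon$ repetitions, the accepted offers have total regret at most $9+7(3+D)$.

**Price measurement.** Put $\theta^*=y^*/y^*_{d_j}$ and $\pi=\langle\theta^*,x\rangle=P/y^*_{d_j}$. By (3),
$$0<\pi\le P+\tfrac43\epsilon^2\le\bar s.$$
So the test of $s$ succeeds exactly when $s\ge\pi$. Both loops therefore end, and they end with $s-\eta<\pi\le s$. Thus $y^*$ satisfies the new constraint, which completes the induction.

Let $\hat s$ be the starting prediction, $s$ the recorded price, and $z=|s-\hat s|/\sigma$. Suppose there are $n_1$ upward and $n_2$ downward steps.

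- If $n_1=0$, then $n_2=z/\epsilon$.
- If $n_1\ge1$, then $\hat s+(n_1-1)\sigma<\pi\le s$. Hence $n_1<z+1$ and $n_2<1/\epsilon$.

There are $n_1+1$ failed tests and $n_2+1$ successful ones, and $1/\epsilon$ is an integer. So the measurement has at most $z+2$ refusals and at most $(z+1)/\epsilon$ acceptances.

**Total prediction error at a level.** Write $\min L_j$ for the minimum before a record is added. Subject to $\langle\theta-\hat\theta_j,x\rangle=\zeta$, the least value of $L_j(\theta)$ is $\min L_j+\zeta^2/\sigma^2$. Adding the record therefore increases the minimum by
$$\min_\zeta\Big[\frac{\zeta^2}{\sigma^2}+\frac{(\hat s+\zeta-s)^2}{\eta^2}\Big]=\frac{(s-\hat s)^2}{\sigma^2+\eta^2}=\frac{z^2}{1+\epsilon^2}.\tag{4}$$
The minimum starts at $0$. By Lemma 2(a), it never exceeds $L_j(\theta^*)\le\frac{16}9D+4D<6D$. Hence the records of the level satisfy $\sum_iz_i^2\le9D$. By Cauchy–Schwarz, $\sum_iz_i\le6D$. All measurements at the level together have at most $14D$ refusals and $10D/\epsilon$ acceptances.

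**Summation.** A level has at most $4D$ episodes, including the one that opens it. Each begins with one refused zero-cost offer. The level thus has at most $4D+3D+14D=21D$ refusals. Its accepted offers have regret at most $9+7(3+D)+70D\le92D$. Its total regret is at most $113D$.

An episode of level $j\ge1$ can start only after level $j-1$ has been opened, which takes at least $D/\epsilon_{j-1}$ rounds. If it starts by round $T$, then $2^{2^{j-1}}\le T/D$, that is, $j\le\Lambda+1$. So at most $\Lambda+2$ levels contribute, which proves both bounds.

**Convergence.** Either an optimal zero-cost offer is eventually repeated forever, or the levels of the episodes tend to infinity. In the second case, the regret of accepted offers is at most $7\epsilon_j\to0$. These offers lie in a compact subset of the feasible set of (OMP), since prices are at most $9/2$. Every limit point is therefore optimal. ∎

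### A.3 Proof of Theorem 4

In this proof, logarithms have base $2$ and $|\cdot|$ is the Euclidean norm.

**The game.** Put $k=D-1$ and $w^L=(\frac1{2k},\dots,\frac1{2k},\frac12)$. The leader's actions are the points $a\in\{0,\frac1{10T},\dots,1\}^k$. The follower's actions are $0$ and $1$. Set $X^L(a,0)=0$, $X^L(a,1)=\mathbf 1$, $X^F(a,1)=0$ and
$$X^F(a,0)=\Big(\frac{1-a_1}2,\dots,\frac{1-a_k}2,\frac{|a|^2}{4k}\Big).$$
Draw $\xi$ uniformly from $(0,1)^k$ and take $w^F\propto(\xi/k,1)$, so that $y^*=(\xi,1)$. Then
$$\langle y^*,X^F(a,0)\rangle=\frac{|a-\xi|^2}{8k}+\frac1{8k}\sum_{d=1}^k\xi_d(2-\xi_d)\in(0,\tfrac14].$$
Thus $BR(a)=0$ for all $a$ and $\xi$, and the displayed quantity is $P_{a,1}(y^*)$. It follows that $V^*\ge\frac34$ and that the game is beneficial. The optimal cost is at most $\frac12\mathbf e_D$, so $V^*$ is the same under both constraints.

It suffices to bound the regret of every deterministic policy, averaged over $\xi$. Fix such a policy and write $\mathbb E\,\mathrm{CR}(T)=kR$. Let $a_t$ be the leader's action in round $t$, and let $B_t$ indicate that the follower plays $0$. A round with $B_t=1$ has regret at least $\frac34$, so
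$$\sum_{t\le T}\Pr(B_t=1)\le\tfrac43kR.\tag{5}$$
Some grid point is within $1/(20T)$ of $\xi$ in every coordinate. By Lemma 1, a round with $B_t=0$ therefore has
$$V^*-U_t\ge\frac{|a_t-\xi|^2}{8k}-\frac1{3200T^2}.\tag{6}$$
This also holds when $B_t=1$, since the right side is at most $\frac18$.

**Low regret requires information.** Let $H_t$ be the entropy of $B=(B_1,\dots,B_t)$, and let $h$ denote differential entropy. For $s\le t$, the action $a_s$ is a function of $B$. We have $h(\xi)=0$, and Gaussians maximise entropy for a given second moment. Hence
$$-H_t\le h(\xi\mid B)\le h(\xi-a_s)\le\frac k2\log\frac{2\pi\mathrm e\,\mathbb E|\xi-a_s|^2}k.$$
Sum (6) over the first $t\le T$ rounds, using $16\pi\mathrm e<137$ and $T\ge8$. This gives
$$R\ge\frac t{137k}\,2^{-2H_t/k}-\frac1{25600}.\tag{7}$$
Taking $t=k$, where $H_k\le k$, we get $R\ge\frac1{548}-\frac1{25600}\ge\frac1{600}$. This is the first bound. It also implies $137(R+\frac1{25600})\le141R$. Since $\log(141R)\le8+R$, inequality (7) yields
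$$H_t\ge\frac k2\big(\log(t/k)-8-R\big).\tag{8}$$

**Information requires costly rounds.** For every $\mu>0$, a bit with mean $p$ has entropy at most
$$p\log\mu+\log(1+1/\mu)\le p\log\mu+\frac3{2\mu}.$$
This is Gibbs' inequality against a bit with mean $1/(1+\mu)$.

Put $J=\lfloor\log\log(T/k)\rfloor$, $T_{-1}=0$ and $T_i=k2^{2^i}$ for $0\le i\le J$. Let $r_i=\sum_{T_{i-1}<t\le T_i}\Pr(B_t=1)$. Apply the entropy bound with $\mu=2^{2^i}$ to the rounds in $(T_{i-1},T_i]$. By subadditivity of entropy,
$$H_{T_j}\le\sum_{i\le j}2^ir_i+\tfrac32k(j+1).$$
Combine this with (8), multiply by $2^{-j}$, and sum over $0\le j\le J$. Using $\sum_{j\ge0}(j+1)2^{-j}=4$ and (5), we obtain
$$\frac k2(J+1)-k(8+R)\le2\sum_ir_i+6k\le\tfrac83kR+6k.$$
As $J+1\ge\Lambda$, this gives $4R\ge\Lambda/2-14$, which is the second bound. ∎

### A.4 Proof of Theorem 5

**Correctness.** A discarded pair was refused at its largest permitted cost, so an optimal pair is never discarded. Assume inductively that $w^F\in\mathcal G$. Then $\bar V\ge V^*$. Since $\bar V=w^L\cdot\kappa$, an accepted $c^\tau$ has utility $(1-\tau)\bar V$ and regret at most $\tau\bar V$. In particular, an accepted $c^0$ is optimal.

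Suppose $c^0$ is refused and $c^1$ is accepted. Then $\kappa\ne0$, so $0<\bar V\le1$ and $\tau_0=1$. There is a threshold $\tau^*\in(0,1]$ with $w^F\cdot(c^{\tau^*}-g)=0$, and $c^\tau$ is accepted exactly when $\tau\ge\tau^*$. Step 3 therefore ends, with
$$2\epsilon_j^2/\bar V=\tau_{j+1}<\tau^*\le\tau_j.$$
For the final $\tau$, put $x=c^\tau-g$. Then $w^F\cdot x=(\tau-\tau^*)\,w^F\cdot\kappa\in[0,\eta]$. So $w^F$ stays in $\mathcal G$.

**Number of episodes at a level.** Let $w\in\mathcal G$ be a weight that would accept $c^0$ in step 1. It satisfies $w\cdot(c^0-g)\ge0$ and $w\cdot\kappa\ge\gamma\bar V$. Hence
$$w\cdot x\ge\tau\gamma\bar V\ge\beta:=\gamma\epsilon_j^2.$$
Suppose level $j$ has $2D$ episodes, with weights $w_i$ and vectors $x_i\in[-1,2]^D$. Put $C_i=I+\eta^{-2}\sum_{n\le i}x_nx_n^\top$. Each $w_i$ obeys all earlier constraints, so $w_i^\top C_{i-1}w_i\le i\le2D$. Cauchy–Schwarz gives $x_i^\top C_{i-1}^{-1}x_i\ge\beta^2/(2D)$. Comparing determinant and trace,
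$$\Big(\frac{\beta^2}{2D\eta^2}\Big)^{2D}\le\det C_{2D}\le\Big(1+\frac{8D}{\eta^2}\Big)^D\le\Big(\frac{9D}{\eta^2}\Big)^D.$$
Thus $\beta^4\le36D^3\eta^2$, which contradicts $\eta=\beta^2/(7D^2)$. So each level has fewer than $2D$ episodes.

**Regret.** Episodes that discard a pair cost at most $2M$ in total. In an episode of level $j$, each of steps 2, 3 and 4 costs at most $2$. For step 3 this uses $\sum_{i\ge1}2\epsilon_i<1$.

Each split in step 5 has at most one refusal and at most $1/\epsilon_j$ acceptances, so it costs at most $3$. With $Q=\log_2(7D^2/\gamma^2)$, there are at most $5+2^{-j}Q$ splits. The episode thus costs at most $21+3\cdot2^{-j}Q$.

An episode with $j>\log_2\log_2T$ cannot finish step 4 by round $T$. At most one such episode starts by then, and it contributes at most $6$. Altogether,
$$\mathrm{CR}(T)\le2M+6+42D(1+\log_2\log_2T)+12DQ.$$
Finally, $\gamma\le1/D$ gives $Q=O(\log(1/\gamma))$. ∎

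### A.5 Proof of Theorem 6

Draw $w^F$ uniformly, and write $V(w)$ for the value of (OMP) at weight $w$. There are finitely many histories of each length, and each is defined by linear inequalities in $w^F$. Fix a history of length $t$ with positive probability. Conditionally on it, $w^F$ is uniform on a convex body $K$ of dimension $D-1$, and $V(w^F)\ge b_t$ almost surely. Write $\mathbb E_t$ and $\Pr_t$ for the conditional law.

Offers with utility at least $b_t$ form a non-empty compact set, on which (1) is upper semicontinuous. Other offers have non-positive score. So (1) has a maximum $G_t\ge0$, and
$$\mathbb E_t[b_{t+1}-b_t]\ge G_t.\tag{9}$$

**Part (a).** For each triple $(l,f,d)$ define the concave function
$$\psi(w)=(u(l,f)-b_t)\,w_d-w^L_d\max_rw\cdot(X^F(l,r)-X^F(l,f)).$$
If $\psi(w)\ge z>0$, then $u(l,f)-b_t-z$ is non-negative, and weight $w$ accepts it as a price in currency $d$. This offer has utility $b_t+z$.

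Suppose $\psi$ has a positive maximum $\psi^*$ on $K$, attained at $w^\circ$. Let $K'=K\cap\{\psi\ge0\}$. By concavity, $\psi\ge\psi^*/D$ on the set $\frac1Dw^\circ+(1-\frac1D)K'\subseteq K$. This set has a fraction $(1-\frac1D)^{D-1}\ge1/\mathrm e$ of the volume of $K'$. Therefore
$$G_t\ge\frac{\psi^*\Pr_t(K')}{\mathrm eD}\ge\frac{\mathbb E_t[\max\{\psi,0\}]}{\mathrm eD}.$$
The outer inequality is trivial if $\psi\le0$ on $K$.

Given $w$, take its optimal pair $(l,f)$ and a currency $d$ maximising $w_d/w^L_d$. Then $w_d\ge w^L_d$, and Lemma 1 gives $\psi(w)=w_d(V(w)-b_t)$ for this triple. Summing over all $MD$ triples,
$$\big(\min_dw^L_d\big)\,\mathbb E_t[V^*-b_t]\le\mathrm eMD^2G_t.$$
With (9), this yields $\mathbb E[V^*-b_{t+1}]\le(1-\lambda)\,\mathbb E[V^*-b_t]$, which proves the first claim. The series $\sum_t\mathrm e^{\lambda t/2}(V^*-b_t)$ then has finite expectation, so its terms tend to zero almost surely.

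**Part (b).** For a fixed pair, (OMP) is a linear program over a box cut by one half-space. If it is feasible, some solution lies on an edge of the box, which may be degenerate. Over all pairs there are at most $N=MD2^{D-1}$ edges. Along each edge, acceptance is monotone in the cost.

Fix an edge. Let $Z\in[0,1]$ be the largest improvement on $b_t$ by an offer on it that $w^F$ accepts, with $Z=0$ if there is none. Whenever $Z\ge z>0$, the follower accepts the most expensive offer on the edge with utility at least $b_t+z$. So $z\Pr_t(Z\ge z)\le G_t$, and
$$\mathbb E_tZ\le\int_0^1\min\{1,G_t/z\}\,dz\le2\sqrt{G_t}.$$
Summing over edges and using Jensen's inequality gives $\mathbb E[V^*-b_t]\le2N\sqrt{\mathbb EG_t}$. By (9), $\sum_t\mathbb EG_t\le1$, so this bound tends to zero. Since $V^*-b_t$ is non-negative and non-increasing, it tends to zero almost surely. ∎

### A.6 Proof of Theorem 7

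For $w\in K$, objective $1$ is the strictly best currency. The minimal cost of inducing action $1$ is $s(w)\mathbf e_1$, where
$$s(w)=\frac1{D-1}\sum_{d\ge2}\frac{w_d}{w_1}\le\frac12.$$
Equality holds only at $w=w^F$. Hence $V^*=1-\frac1{2D}\ge\frac56$, and the game is beneficial.

Assume inductively that all offers so far were refused. The feasible region is then $K$ cut by finitely many strict inequalities, all satisfied by $w^F$. It contains a neighbourhood of $w^F$ in $K$, so it has positive volume. Both the current best utility and the utility after a refusal are zero. Consequently, EU, longEU and longEU$^+$ each equal a positive multiple of the *score*: the utility of the offer times its acceptance probability. Only offers for action $1$ can have a positive score.

**PFR.** Consider the cost $(\frac12-\delta)\mathbf e_1$ for small $\delta>0$. A weight $w\in K$ refuses it only if $w_d/w_1>\frac12-(D-1)\delta$ for all $d\ge2$. The ratios $w_d/w_1$ are smooth coordinates on $K$, so these weights have volume $O(\delta^{D-1})$. The score of this offer is at least
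$$(V^*+\delta/D)\big(1-O(\delta^{D-1})\big).$$
Because $D\ge3$, this exceeds $V^*$ for small $\delta$. Every maximiser of the score therefore has utility above $V^*$, and $w^F$ refuses it.

**RWMC and MWMC.** The chosen weight $\hat w$ differs from the vertex $w^F$. This holds almost surely for a random weight and always for the centroid. The policy offers $s(\hat w)\mathbf e_1$ for action $1$, its only candidate with a positive score. Since $s(\hat w)<\frac12$, the offer is refused.

In all cases the leader receives $0$ in every round. ∎

The weight $w^F$ has tied best responses, but the regret bound for PFR does not depend on ties. For each $T$, all weights in $K$ close enough to $w^F$ produce the same first $T$ rounds and have value at least $\frac56$.

### A.7 Proof of Theorem 8

Draw $i$ uniformly from $\{1,\dots,m\}$, and take $w^F\propto(1,t_i,t_i^2,\frac1{2m^2})$. Every entry of $w^F$ is at least $1/(8m^2)$. The best response is always $0$.

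Under (C2), only cost $0$ can be offered for action $0$. For action $1$, the cost must be $c_4\mathbf e_4$ with $0\le c_4\le1$. For such an offer, (IC) reads
$$\frac{c_4}{2m^2}\ge\frac{(t_l-t_i)^2}2+\frac1{4m^2},\qquad\text{that is,}\qquad c_4\ge\tfrac12+(l-i)^2.$$
So action $1$ can be induced only when $l=i$, and $V^*=\frac18$.

Until the leader plays $l=i$, the follower always plays $0$ and the leader receives $0$. The probability that $l=i$ has been played by round $t$ is therefore at most $t/m$. With $n=\min\{T,m-1\}$, the expected regret averaged over $i$ is at least
$$\frac18\sum_{t=1}^n\Big(1-\frac tm\Big)\ge\frac n{16}.$$
Some $i$ attains at least this average. ∎
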